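# A Short Proof of the Performance Bound for the ALS-Based Data-Driven Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article revisits the autocovariance least-squares (ALS) based data-driven Kalman filter of Hu, Lyu, Duan, Shi, and Shi. We give a short proof of their high-probability bound on the gap between its steady error covariance and that of the optimal filter. The setting is theirs: an observable linear Gaussian system that is controllable from the noise, a stable nominal filter, a full-rank ALS matrix, and an online run that is bounded in mean square. The number $N$ of trajectories and the ALS window $\tau_1$ must be large. The constants depend on the conditioning of the ALS matrix, and those attached to $N$ also depend on the trajectory length. The proof evaluates the ALS residual at the true model and then subtracts the two filters. Apart from textbook Kalman theory, it needs one Chernoff bound and the implicit function theorem. At fixed confidence, it also improves the term of order $1/\sqrt{\tau_1}$ to order $1/\tau_1$.

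## I. Introduction

A Kalman filter needs the matrices of a system and the covariances of its noise. When both are learned from data, one wants to know how much accuracy is lost. Hu et al. [1] studied this question for their ALS-based data-driven Kalman filter (ADKF). Their main result [1, Theorem 3] compares its true steady error covariance $P^m_\infty$ with the optimal one, $P_\infty$. It states that, for large $N$ and with probability at least $1-\delta$,

$$
\|P^m_\infty-P_\infty\|\le \mathcal O\Big(\sqrt{\tfrac{\log(1/\delta)}{N}}\Big)+\mathcal O\Big(\tfrac{\log(1/\delta)}{N}\Big)+\mathcal O\Big(\tfrac1{\sqrt{\tau_1}}\Big). \tag{1}
$$

This article proves (1) by a shorter route.

### A. Related Works

Two lines of work are relevant: guarantees for learned filters, and perturbation theory for Riccati equations.

In the first line, Tsiamis et al. [3] bounded the mean-square distance between a learned predictor and the Kalman predictor for stable autonomous systems. We borrow their idea of comparing the estimates themselves. Duan et al. [2] obtained a covariance gap of order $1/\sqrt N$ when the noise covariances are known. The ADKF combines their identification step with the ALS method [5], [6], which descends from Mehra's correlation method [4]. To our knowledge, [1] contains the only earlier proof of (1).

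In the second line, explicit perturbation bounds are given in [7]–[9]. In particular, Mania et al. [8] showed that certainty-equivalent control loses only the square of the parameter error, an effect that reappears below. We need only smoothness of the Riccati solution, and we prove it by the implicit function argument that goes back to Delchamps [10].

### B. Motivations

The proof in [1] imports an identification theorem and then proceeds in three stages.

1. It absorbs the model error into surrogate noise covariances and analyzes ALS against them.
2. It expands the difference of two Riccati solutions in matrix series.
3. It iterates a weighted matrix inequality to compare the true error covariance with the one that the filter computes internally.

None of these intermediate quantities appears in (1). The first stage also treats the surrogate noises as white, although they depend on the state (see Example 2).

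### C. Contributions

1. We analyze ALS at the true model, where the input cancels and the driving noise is white. Smoothness then transfers the bound to the identified model (**Proposition 1**). The same Chernoff bound gives the identification error.
2. We subtract the optimal estimate from the ADKF estimate. One stable recursion and the orthogonality principle then bound the covariance gap (**Proposition 2**).
3. Together these give (1), with a smaller last term, under the assumptions of Section II and the rank condition of [1] (**Theorem 1**). The proof covers the errors in $\hat B$ and $\hat C$ and the semidefinite constraints, which the analysis in [1] sets aside.

Sections II and III describe the problem and the filter. Section IV states the results, Section V gives two examples, and Section VI concludes. All proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and the norm of a tuple is the sum of the norms of its entries. For a random vector, $\|v\|_{L^2}=(E\|v\|^2)^{1/2}$. The operator vech stacks the lower triangle of a symmetric matrix, and $\dagger$ is the pseudoinverse. We put
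$$\ell=1+\log(1/\delta).$$
The letter $c$ denotes positive constants that depend only on the system and on the quantities $\Pi_0,\sigma_x,\sigma_u,Q_u,R_u,L,M$ introduced below. Constants $c_\tau$ may also depend on the trajectory length $\tau$. Both may change from line to line, and neither depends on $N,N_0,\tau_1$, or $\delta$.

## II. Problem Formulation

### A. System Model

The system is
$$
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k, \tag{2}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $y_k\in\mathbb R^p$. The initial state and all noises $\omega_k\sim\mathcal N(0,Q)$, $\nu_k\sim\mathcal N(0,R)$ are independent, with $Q\succeq0$ and $R\succ0$. Write $\mu=(A,B,C)$ and $\theta=(\mu,Q,R)$.

**Assumption 1.** Observability of $(A,C)$ and controllability of $(A,\sqrt Q)$ hold.

For any tuple $\theta$ with symmetric $Q,R$, define the Riccati map on symmetric matrices by
$$
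\mathcal R_\theta(X)=A(I-KC)XA^\top+Q,\qquad K=XC^\top(CXC^\top+R)^{-1}. \tag{3}
$$
Call $\theta$ *regular* if $\mathcal R_\theta$ has a fixed point at which $A(I-KC)$ is Schur stable. We use three textbook facts [12], [13].

- **(F1)** There is at most one such fixed point. We denote its gain by $K(\theta)$.
- **(F2)** If $Q\succeq0$, $R\succ0$, and Assumption 1 holds, then $\theta$ is regular. The iterates of $\mathcal R_\theta$ converge to this fixed point from every $X\succeq0$.
- **(F3)** The ideal Kalman filter uses $\theta$ and the true mean and covariance of $x_0$. Its posterior error has mean zero and is uncorrelated with all present and past innovations. In the setting of (F2), the innovation covariance converges, and the error covariance $P_{k|k}$ converges to a limit $P_\infty$. Both limits depend only on $\theta$.

### B. Data Collection

The *first batch* consists of $N$ independent experiments of length $\tau$. Experiment $i$ starts from $\hat x_{i,0}+\Delta x_{i,0}$, where $\hat x_{i,0}\sim\mathcal N(0,\sigma_x^2I)$ is known and $\Delta x_{i,0}\sim\mathcal N(0,\Pi_0)$ is not. Its inputs have law $\mathcal N(0,\sigma_u^2I)$. These variables are independent of each other and of the noises, and $\sigma_x,\sigma_u>0$. The *record* of the experiment is the vector $s_i=(\phi_i,\psi_i)$, where
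$$
\phi_i=(\hat x_{i,0},u^i_0,\dots,u^i_{\tau-1}),\qquad \psi_i=(y^i_0,\dots,y^i_\tau).
$$

The *second batch* consists of $N_0\ge1$ new experiments, initialized in the same way and run with $u_k=K_cy_k$. The gain $K_c$ may depend on the first batch, provided that $\|K_c\|\le M$ for a constant $M$. Alternatively, the first batch may be reused as the second, as [1] does for stable $A$. The user also fixes nominal covariances $Q_u,R_u$.

**Assumption 2.** $\tau\ge n$.

**Assumption 3.** The tuple $(\mu,Q_u,R_u)$ is regular.

Assumption 3 expresses the requirement in [1] that the nominal filter have a stable steady gain. By (F2), it holds if $R_u\succ0$ and $(A,\sqrt{Q_u})$ is controllable, and hence for all positive definite nominal covariances.

### C. Problem of Interest

The learned filter is applied to a new run of (2), whose initial state and noises are independent of both batches. Expectations for this online run are taken with the batches held fixed.

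**Assumption 4.** In the online run, $E\{\|x_k\|^2+\|u_k\|^2\}\le M$ for all $k$.

Let $\hat x_{k|k}$ be the ADKF estimate and $P^m_{k|k}=E\{(\hat x_{k|k}-x_k)(\hat x_{k|k}-x_k)^\top\}$. Our goal is to bound
$$
\mathcal E=\limsup_{k\to\infty}\|P^m_{k|k}-P_\infty\|, \tag{4}
$$
which equals $\|P^m_\infty-P_\infty\|$ whenever the steady value exists.

**Remark 1.** The proof of [1, Theorem 3] invokes the bound on $x_k$ as "Assumption 5", which is stated in [2] but not in [1]. The bound on $u_k$ plays the same role for the input. It is not needed under the simplification $\hat B=B$, $\hat C=C$ made in [1]. We do not need the data-rank and stationarity conditions [1, Assumptions 3 and 4].

## III. ALS-Based Data-Driven Kalman Filter

This section recalls the algorithm of [1].

### A. System Model Identification

Form $\hat\Theta=[\psi_1\cdots\psi_N][\phi_1\cdots\phi_N]^\dagger$ from the first batch, and extract three submatrices:

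- $G_1$ maps $\hat x_0$ to $(y_0,\dots,y_{\tau-1})$;
- $G_2$ maps $\hat x_0$ to $(y_1,\dots,y_\tau)$;
- $G_3$ maps $u_0$ to $(y_1,\dots,y_\tau)$.

The identified model $\hat\mu$ is
$$
\hat A=G_1^\dagger G_2,\qquad \hat B=G_1^\dagger G_3,\qquad \hat C=\text{the first $p$ rows of }G_1. \tag{5}
$$

### B. Noise Covariances and State Estimation

We write the ALS formulas for the model $\mu$. The algorithm evaluates the same formulas at $\hat\mu$, on the same records.

Put $K_f=K(\mu,Q_u,R_u)$ and $\bar A=A(I-K_fC)$. On each record of the second batch, run the nominal filter
$$
\bar x_0=\hat x_{i,0},\qquad z^i_k=y^i_k-C\bar x_k,\qquad \bar x_{k+1}=A(\bar x_k+K_fz^i_k)+Bu^i_k. \tag{6}
$$
Fix a number of lags $L$ and a window $\tau_1$ with $L\le\tau_1\le\tau$. Let $\hat d(\mu)$ be the vector of all entries of
$$
\frac1{N_0(\tau_1-j)}\sum_{i=1}^{N_0}\ \sum_{k=\tau-\tau_1+1}^{\tau-j}z^i_{k+j}(z^i_k)^\top,\qquad 0\le j<L. \tag{7}
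$$
The corresponding steady autocovariances are
$$
\begin{gathered}
h_0=C\bar PC^\top+R,\qquad h_j=C\bar A^{j-1}(\bar A\bar PC^\top-AK_fR)\quad(j\ge1),\\
\text{where}\quad \bar P=\bar A\bar P\bar A^\top+Q+AK_fRK_f^\top A^\top .
\end{gathered}\tag{8}
$$
They are linear in $g=(\operatorname{vech}Q,\operatorname{vech}R)$, so the entries of $h_0,\dots,h_{L-1}$ form a vector $\mathcal A_d(\mu)g$. With $\hat{\mathcal A}_d=\mathcal A_d(\hat\mu)$, the estimate $(\hat Q,\hat R)$ is given by
$$
\hat g\in\arg\min_{g'}\big\{\|\hat{\mathcal A}_d\,g'-\hat d(\hat\mu)\|:\ Q'\succeq0,\ R'\succeq0\big\}, \tag{9}
$$
where $g'=(\operatorname{vech}Q',\operatorname{vech}R')$. The ADKF is the Kalman filter for $\hat\theta=(\hat\mu,\hat Q,\hat R)$, started from any fixed estimate and any positive semidefinite covariance.

**Remark 2.** Theorem 1 gives $\hat R\succ0$, so $\hat g$ also solves the problem with the strict constraint $R'\succ0$ used in [1]. The proofs apply equally to unconstrained least squares, provided that the filter is run with the steady gain $K(\hat\theta)$ when $\hat Q$ is indefinite.

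## IV. Performance Analysis

We first record two standard tools, and then treat the offline and online errors in turn. Assumptions 1–4 are in force throughout.

### A. Two Tools

The first tool is a form of the usual chi-square bound; compare [11].

**Lemma 1.** Let $a,b\in\mathbb R^J$ be jointly Gaussian with mean zero, each with covariance at most $\sigma^2I$. If $0<t\le J$, then with probability at least $1-4e^{-t}$,
$$
\tfrac1J\,|a^\top b-E\{a^\top b\}|\le10\sigma^2\sqrt{t/J}.
$$

**Lemma 2.** Every regular tuple has a neighborhood consisting of regular tuples, on which $K(\cdot)$ is smooth.

*Proof:* Both lemmas are proved in Appendix A.

### B. Accuracy of the Learned Parameters

**Proposition 1.** Let $\delta\in(0,1)$, $N\ge c_\tau\ell$, and $\tau_1\ge c\ell$. With probability at least $1-\delta$, the nominal filter for $\hat\mu$ is well defined,
$$
\|\hat\mu-\mu\|\le c_\tau\sqrt{\ell/N}, \tag{10}
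$$
and every minimizer in (9) satisfies
$$
\|\hat{\mathcal A}_d(\hat g-g)\|\le c_\tau\sqrt{\ell/N}+c\sqrt{\ell/\tau_1}. \tag{11}
$$

*Proof:* This is proved in Appendix B.

### C. Accuracy of the Filter

Call the online run *measurement-driven* if $x_0$ is Gaussian and each $u_k$ is a function of $y_0,\dots,y_k$ and of an external signal independent of $(x_0,\omega,\nu)$. This includes open-loop inputs and nonlinear output feedback.

**Proposition 2.** Put $\epsilon=\|\hat\mu-\mu\|$ and $\eta=\|\hat\theta-\theta\|$. There is $\eta_0>0$, depending only on $\theta$, such that $\hat Q\succeq0$ and $\eta\le\eta_0$ imply $\hat R\succ0$ and
$$\mathcal E\le c(\epsilon+\eta^2).$$
For a measurement-driven run, they imply $\mathcal E\le c\eta^2$.

*Proof:* This is proved in Appendix C.

**Theorem 1.** Under Assumptions 1–4, there are constants $c,c_\tau$ such that, for every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. Suppose that $\hat{\mathcal A}_d$ has full column rank, and put $\kappa=\max\{1,\|\hat{\mathcal A}_d^\dagger\|\}$. If $N\ge c_\tau\kappa^2\ell$ and $\tau_1\ge c\kappa^2\ell$, then $\hat R\succ0$ and
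$$
\mathcal E\ \le\ c_\tau\sqrt{\frac{\ell}{N}}+c_\tau\kappa^2\frac{\ell}{N}+c\,\kappa^2\frac{\ell}{\tau_1}. \tag{12}
$$
For a measurement-driven run, the first term can be omitted.

*Proof:* This is proved in Appendix D.

**Remark 3.** Theorem 1 contains (1), where $\mathcal O(1/\sqrt{\tau_1})$ refers as usual to large $\tau_1$. Indeed, $\ell/\tau_1\le1/\sqrt{\tau_1}$ once $\tau_1\ge\ell^2$, so the constant in that term does not even depend on $\delta$. Replacing $\ell$ by $\log(1/\delta)$ in the other two terms costs at most $c_\tau\kappa^2/\sqrt N$. For large $N$, this is below $1/\sqrt\tau\le1/\sqrt{\tau_1}$.

**Remark 4.** The dependence on $\tau$ and $\kappa$ is also present in (1). The former enters through the imported identification bound (compare [2, Section 4]). The latter is absorbed into $\mathcal O(\cdot)$ in the proof of [1, Theorem 1], and Example 1 shows that it cannot be removed. If the true matrix $\mathcal A_d(\mu)$ has full column rank, then (10) and continuity give both the rank hypothesis and $\kappa\le c$ for $N\ge c_\tau\ell$. All thresholds and constants are then deterministic.

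## V. Examples

Two scalar examples explain the form of the results. Neither is used in the proofs. In both, $B=C=Q_u=R_u=1$, $K_c=0$, and $L\ge2$. For a scalar model, (8) gives
$$h_1+CAK_fh_0=C^2A\bar P.$$
If $AC\ne0$, then $h_0=h_1=0$ forces $\bar P=0$, then $R=0$, and then $Q=0$. Hence $\hat{\mathcal A}_d$ has full column rank whenever $\hat A\hat C\neq0$.

**Example 1 (the factor $\kappa$ is needed).** Take $A=0$, $\Pi_0=Q$, and $(Q,R)=(1,2)$ or $(2,1)$. Online, let $u_k=0$ and $x_0\sim\mathcal N(0,Q)$. All observed data have the same law in the two systems, and $\hat A\hat C\ne0$ almost surely. The optimal estimates are $y_k/3$ and $2y_k/3$, where $E\{y_k^2\}=3$. For any filter, the two excess errors therefore sum to
$$
E(\hat x_{k|k}-y_k/3)^2+E(\hat x_{k|k}-2y_k/3)^2\ge\tfrac12E(y_k/3)^2=\tfrac16 .
$$
However large $N$ and $\tau_1$ are, one of the systems has $\mathcal E\ge1/12$ with probability at least $1/2$.

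**Example 2 (the ALS bias is of first order).** Take $A=\hat A=1/2$ and $\hat C=1+\epsilon$ with $\epsilon>0$. Rescaling the state shows that this model describes the second batch exactly, with covariances $(Q/(1+\epsilon)^2,R)$. ALS converges to this pair as $\tau_1\to\infty$, whereas the surrogate process covariance of [1] equals $Q$ here. This is why (11) contains $\sqrt{\ell/N}$ where [1, Theorem 2] reports $\log(1/\delta)/N$. We do not claim that intermediate rate, and (1) does not require it.

## VI. Conclusion

The performance bound of the ADKF follows from two comparisons: the ALS residual with its value at the true model, and the learned estimate with the optimal one. Orthogonality makes the error in the noise covariances enter only through its square. Like [1], we have not made the constants explicit. Their growth with $\tau$, which a stabilizing $K_c$ is meant to limit, remains to be quantified.

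## VII. Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Scale so that $\sigma=1$. We have $a^\top b=\|v_+\|^2-\|v_-\|^2$, where $v_\pm=(a\pm b)/2$ have covariance at most $I$. Each $\|v_\pm\|^2$ is distributed as $\sum_{i\le J}\lambda_i\xi_i^2$, with $\lambda_i\in[0,1]$ and independent standard normal $\xi_i$. For $|s|\le1/4$,
$$E\,e^{s(\xi_i^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}.$$
Apply Chernoff's bound with $s=\pm\frac14\sqrt{t/J}$. A deviation of $\|v_\pm\|^2$ from its mean by $5\sqrt{tJ}$ in a given direction has probability at most $e^{t/8-5t/4}\le e^{-t}$. Add the four probabilities. ∎

*Lemma 2.* Let $X$ be the stabilizing fixed point of a regular $\theta$, and put $\Phi=A(I-K(\theta)C)$. By the product rule, the derivative of $X-XC^\top(CXC^\top+R)^{-1}CX$ in a symmetric direction $H$ is
$$H-KCH-HC^\top K^\top+KCHC^\top K^\top=(I-KC)H(I-KC)^\top .$$
Thus $X-\mathcal R_\theta(X)$ has derivative $H\mapsto H-\Phi H\Phi^\top$, with inverse $H\mapsto\sum_{k\ge0}\Phi^kH(\Phi^k)^\top$. The implicit function theorem gives a fixed point that depends smoothly on the tuple near $\theta$. It remains stabilizing by continuity, so its gain is $K(\cdot)$ by (F1). ∎

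### B. Proof of Proposition 1

Each of the first three steps applies Lemma 1 to some number $q$ of inner products, with $t=\log(12q/\delta)\le\ell\log(12q)$. Each step therefore fails with probability at most $\delta/3$. The number $q$ depends on $\tau$ only in Step 1. The lower bounds on $N$ and $\tau_1$ ensure that $t\le J$ and $\tau_1\ge2L$.

*Step 1: the model.* This step is the delta method. For the first batch, let $\hat S=\frac1N\sum_is_is_i^\top$ and $S=E\hat S$. Lemma 1, applied to each entry with $J=N$, gives $\|\hat S-S\|\le c_\tau\sqrt{\ell/N}$.

Since $\hat\Theta=\hat S_{\psi\phi}\hat S_{\phi\phi}^{\dagger}$, the estimate (5) is a function $\hat\mu=f(\hat S)$. Now $S_{\phi\phi}\succ0$, and
$$y_k=CA^k\hat x_0+\sum_{j<k}CA^{k-1-j}Bu_j+(\text{centered noise independent of }\phi).$$
At $\hat S=S$ we therefore get $G_1=O$, $G_2=OA$, and $G_3=OB$, where $O=[C;CA;\dots;CA^{\tau-1}]$. This matrix has full column rank by Assumptions 1 and 2, so $f(S)=\mu$. Both pseudoinverses are taken at full-rank matrices, so $f$ is smooth near $S$. This proves (10).

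*Step 2: moving to the true model.* By Assumption 3 and Lemma 2, there is a closed ball $\mathcal B$ around $\mu$ on which $K_f$ is smooth and $\bar A$ is Schur stable. Thus $\mathcal A_d$ is smooth on $\mathcal B$, and $\hat\mu\in\mathcal B$ by (10). Define the residual of the true covariances by
$$r(\mu')=\hat d(\mu')-\mathcal A_d(\mu')g,\qquad\mu'\in\mathcal B.$$

Now let $s_i$ denote the records of the second batch. They are independent centered Gaussian vectors with covariance at most $c_\tau I$, conditionally on $K_c$ if feedback is used. Take $a=b=(s_1,\dots,s_{N_0})$ in Lemma 1, so that $J\ge\tau_1$. This gives $\frac1{N_0}\sum_i\|s_i\|^2\le c_\tau$.

By (6) and (7), each entry of $\hat d(\mu')$ has the form $\frac1{N_0}\sum_is_i^\top W(\mu')s_i$, with $W$ deterministic and smooth on $\mathcal B$. Hence $r$ is $c_\tau$-Lipschitz on all of $\mathcal B$, and
$$
\|r(\hat\mu)-r(\mu)\|\le c_\tau\sqrt{\ell/N}. \tag{13}
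$$
No independence between $\hat\mu$ and the second batch is needed.

*Step 3: the residual at the true model.* When (6) is run with $\mu$, the input cancels from $\varepsilon_k=x_k-\bar x_k$:
$$
\varepsilon_{k+1}=\bar A\varepsilon_k+\omega_k-AK_f\nu_k,\qquad z_k=C\varepsilon_k+\nu_k,\qquad\varepsilon_0\sim\mathcal N(0,\Pi_0).
$$
Consequently, $E\{z_{k+j}z_k^\top\}$ is $h_j$ from (8) with $\operatorname{cov}(\varepsilon_k)$ in place of $\bar P$. The differences
$$\operatorname{cov}(\varepsilon_k)-\bar P=\bar A^k(\Pi_0-\bar P)(\bar A^k)^\top$$
are summable in norm, so $\|E\,r(\mu)\|\le c/\tau_1$.

The linear map from $(\varepsilon_0,\omega,\nu)$ to $(z_0,\dots,z_\tau)$ has norm at most $c\sum_{k\ge0}\|\bar A^k\|$, by Young's convolution inequality. This bound does not depend on $\tau$. By independence of the experiments, the centered Gaussian vector of all $z^i_k$ has covariance at most $cI$.

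Each entry of (7) equals $a^\top b/J$ for two subvectors $a,b$ of this vector, with $J=N_0(\tau_1-j)\ge\tau_1/2$. Lemma 1, applied to these $Lp^2$ entries, gives
$$
\|r(\mu)\|\le c/\tau_1+c\sqrt{\ell/\tau_1}\le c\sqrt{\ell/\tau_1}. \tag{14}
$$

*Step 4: least squares.* Since $g$ is feasible in (9),
$$
\|\hat{\mathcal A}_d(\hat g-g)\|\le\|\hat{\mathcal A}_d\hat g-\hat d(\hat\mu)\|+\|r(\hat\mu)\|\le2\|r(\hat\mu)\|.
$$
Together with (13) and (14), this proves (11). ∎

### C. Proof of Proposition 2

Assumption 1 and $R\succ0$ are open conditions, so they hold for $\hat\theta$ when $\eta_0$ is small. By (F2), the gains $\hat K_k$ of the ADKF and $K_k$ of the ideal filter converge to $K(\hat\theta)$ and $K(\theta)$. By Lemma 2, these limits differ by at most $c\eta$.

Let $x^*_k$ be the ideal posterior estimate, $e_k=x_k^*-x_k$ its error, and $\iota_k$ its innovation. The input cancels from both $e_k$ and $\iota_k$, so (F3) applies whatever the input is. With $w_k=(x^*_{k-1},u_{k-1})$, we have
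$$
\begin{aligned}
x^*_k&=[A\ \ B]w_k+K_k\iota_k,\qquad y_k=C[A\ \ B]w_k+\iota_k,\\
\hat x_{k|k}&=(I-\hat K_k\hat C)(\hat A\hat x_{k-1|k-1}+\hat Bu_{k-1})+\hat K_ky_k .
\end{aligned}
$$
Subtracting shows that $\zeta_k=\hat x_{k|k}-x^*_k$ satisfies
$$
\zeta_k=\hat F_k\zeta_{k-1}+(\hat K_k-K_k)\iota_k+D_kw_k, \tag{15}
$$
where
$$
\hat F_k=(I-\hat K_k\hat C)\hat A,\qquad D_k=(I-\hat K_k\hat C)[\hat A\ \ \hat B]-(I-\hat K_kC)[A\ \ B].
$$
For all large $k$, we have $\|\hat K_k-K_k\|\le c\eta+o(1)$ and $\|D_k\|\le c\epsilon$. Also $\|\iota_k\|_{L^2}+\|w_k\|_{L^2}\le c$, by (F3) and Assumption 4.

Split $\zeta_k=\zeta_k'+\zeta_k''$. Here $\zeta'$ is the response of (15) to $\zeta_0$ and the innovation term, and $\zeta''$ is its response to $D_kw_k$.

The matrix $(I-K(\theta)C)A$ has the same eigenvalues as $A(I-K(\theta)C)$, so it is a strict contraction in some vector norm. For small $\eta_0$ and all large $k$, the matrices $\hat F_k$ contract that norm by a factor $\rho<1$ that depends only on $\theta$. The triangle inequality in $L^2$ and a geometric sum give
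$$
\limsup_k\|\zeta'_k\|_{L^2}\le c\eta,\qquad\limsup_k\|\zeta''_k\|_{L^2}\le c\epsilon\le c\eta. \tag{16}
$$

The initial difference $\zeta_0$ is affine in $y_0$, and hence in $\iota_0$. Thus $\zeta_k'$ is affine in $\iota_0,\dots,\iota_k$, and (F3) gives $E\{e_k\zeta_k'^\top\}=0$. Since the ADKF error is $e_k+\zeta_k$,
$$
P^m_{k|k}-P_{k|k}=E\{\zeta_k\zeta_k^\top\}+E\{e_k\zeta_k''^\top+\zeta_k''e_k^\top\}. \tag{17}
$$
The Cauchy–Schwarz inequality and (16) now give $\mathcal E\le c(\eta^2+\epsilon)$.

In a measurement-driven run, induction shows that $y_k$, $u_k$, $x_k^*$, and $\zeta''_k$ are functions of $\iota_0,\dots,\iota_k$ and the external signal. The centered error $e_k$ is independent of these variables, by (F3) and joint Gaussianity. The last term of (17) therefore vanishes, and $\mathcal E\le c\eta^2$. ∎

### D. Proof of Theorem 1

Since $\kappa\ge1$, there is nothing to prove unless $N$ and $\tau_1$ meet the conditions of Proposition 1. On the event of that proposition, full column rank gives $\|\hat g-g\|\le\kappa\|\hat{\mathcal A}_d(\hat g-g)\|$. Hence
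$$
\epsilon\le c_\tau\sqrt{\ell/N},\qquad\eta\le\kappa\big(c_\tau\sqrt{\ell/N}+c\sqrt{\ell/\tau_1}\big).
$$
The lower bounds on $N$ and $\tau_1$ make $\eta\le\eta_0$, and Proposition 2 gives all the claims. ∎
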